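# Minimax Unbalanced Haar estimation under arbitrary selection among bases of bounded imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unbalanced Haar (UH) estimators shrink the data in a Haar-like basis, usually chosen from the same data. We study equispaced regression with Gaussian noise of known variance. We bound the expectation of the *largest* loss over all UH bases whose splits leave at most a fraction $p<1$ of the points on either side. Such a bound covers every way of selecting among these bases.

With $N=n(1-p)$, a new linear-time shrinkage rule achieves the rate $N^{-2\alpha/(2\alpha+1)}$ for piecewise Hölder functions with exponent $\alpha\le1$ and for functions of bounded variation ($\alpha=1$). For step functions with $m$ jumps it achieves $mN^{-1}\log(2+N/m)$. For fixed $p$ (and $m\ge2$) these are the minimax rates, with no logarithmic loss. Under mild restrictions on the parameters, no shrinkage rule has a better worst-case dependence on $p$.

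We also sharpen the rates of Fryzlewicz (2007) for the original thresholding estimator. For $p\ge2/3$, we show that the rate given there for step functions can fail when the basis depends on the data.

**Keywords:** basis selection, bounded variation, minimax rates, oracle inequality, tree pruning, wavelets.

## 1 Introduction

We wish to recover a function $f:[0,1]\to\mathbb R$ from the observations

$$X_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $n\ge2$, the $\varepsilon_i$ are independent $N(0,\sigma^2)$, and $\sigma$ is known. Thresholding Haar coefficients (Donoho and Johnstone, 1994) gives a piecewise constant estimate whose jumps are tied to a dyadic grid. The Unbalanced Haar (UH) wavelets of Girardi and Sweldens (1997) allow them to be placed anywhere.

Fryzlewicz (2007) proposes selecting a UH basis and thresholding in it at the universal level $\sigma(2\log n)^{1/2}$. Theorem 3.1 of that paper concerns bases in which each split leaves at most a fraction $p$ on either side. It gives mean-square errors of order

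$$n^{-2\alpha/(2\alpha+1)}\log_{1/p}^2n\qquad\text{and}\qquad mn^{-1}\log_{1/p}^2n.\tag{2}$$

The first rate is for piecewise Hölder functions and functions of bounded variation, and uses a Lipschitz shrinkage rule. The second is for step functions with $m$ jumps. The constants depend on $p$. The proof treats the noise coefficients as Gaussian, so it applies to a basis chosen independently of the noise.

Related bounds for adaptively chosen partitions also carry logarithmic factors. Kolaczyk and Nowak (2004) and Chatterjee and Goswami (2021) optimise a penalised criterion over partitions. Gey and Nedelec (2005) need a logarithmic penalty when a regression tree is grown and pruned on one sample. Fryzlewicz (2018) obtains the order $mn^{-1}\log^2n$, in probability, for a tail-greedy UH basis. Luo et al. (2026) give an oracle inequality for UH trees which charges $\log n$ per coefficient. Xu et al. (2026) obtain pointwise rates for CART, up to logarithms, under an impurity decrease condition. For *dyadic* trees, whose link to Haar wavelets is described by Donoho (1997), the logarithm can be avoided because there are few trees of a given size; see Akakpo (2012). That count is unavailable when the splits are free.

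In this paper we show that selection among UH bases of bounded imbalance costs only a constant factor. The cost of the imbalance is a reduction of the sample size from $n$ to $n(1-p)$. Minimax rates are of course attained by other estimators. What is new, to our knowledge, is that they hold for all these bases at once, with the sharp dependence on $p$.

Our device is to give each UH vector an *address* in a fixed dyadic tree, and to prune that tree instead of the UH tree. The model selection argument is in the style of Birgé and Massart (2001), and the approximation argument in that of Birman and Solomjak (1967). The principle that statistics with similar location and scale act as one is familiar from multiscale testing (Dümbgen and Spokoiny, 2001).

Section 2 introduces addresses, and Section 3 gives the estimator and the main theorem. Section 4 returns to the original thresholding estimator. Proofs are collected at the end.

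## 2 Unbalanced Haar wavelets and their addresses

### 2.1 Unbalanced Haar vectors

For integers $0\le s<b<e\le n$, write $(s,e]=\{s+1,\dots,e\}$ and

$$\psi_{s,b,e}=\left\{\frac{(b-s)(e-b)}{e-s}\right\}^{1/2}\left\{\frac{\mathbb I_{(s,b]}}{b-s}-\frac{\mathbb I_{(b,e]}}{e-b}\right\}.$$

We call $u(\psi)=\min(b-s,e-b)$ the *width* of $\psi=\psi_{s,b,e}$. If $\bar x_I$ denotes the mean of a vector $x$ over $I$, then

$$|\langle x,\psi\rangle|\le u(\psi)^{1/2}\,|\bar x_{(s,b]}-\bar x_{(b,e]}|.\tag{3}$$

Split $(0,n]$ into two intervals, and continue recursively until only single points remain. The intervals which arise are the *nodes*. Splitting the node $(s,e]$ at $b$ produces the detail vector $\psi_{s,b,e}$. The $n-1$ detail vectors and the constant unit vector form an orthonormal basis $\mathbf b$ of $\mathbb R^n$. Let $\mathcal B$ be the set of all such bases.

Throughout, $p\in[1/2,1)$ may depend on $n$, and

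$$q=1-p,\qquad N=nq.$$

**Assumption 2.1** *Every detail vector $\psi=\psi_{s,b,e}$ of the basis satisfies $u(\psi)\ge q(e-s)$.*

This is the balance assumption of Fryzlewicz (2007). We denote the set of bases satisfying it by $\mathcal B_p$. Splitting each node as evenly as possible shows that $\mathcal B_p$ is non-empty if $p\ge2/3$ or if $n$ is a power of two. Maxima over empty sets are zero.

### 2.2 Dyadic addresses

Let $J=\lceil\log_2n\rceil$. The *cells* are the intervals $Q=(k2^j,(k+1)2^j]$ with $0\le j\le J$ and $0\le k<2^{J-j}$. There are fewer than $4n$ cells, and they form a binary tree under inclusion. A *subtree* is a set of cells, possibly empty, which is closed under taking parents.

The *address* of $\psi=\psi_{s,b,e}$ is the cell $Q$ determined by

$$b\in Q,\qquad |Q|\le u(\psi)<2|Q|.$$

**Example.** The vector $\psi_{0,3,8}$ has width 3 and address $\{3,4\}$. Its children might be $\psi_{0,1,3}$ and $\psi_{3,6,8}$, with addresses $\{1\}$ and $\{5,6\}$. Thus addresses need not preserve ancestry.

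Define the enlargement $Q^*=\{i\in(0,n]:\operatorname{dist}(i,Q)\le2|Q|/q\}$.

**Proposition 2.1** *In any $\mathbf b\in\mathcal B$, distinct detail vectors have distinct addresses. If $\mathbf b\in\mathcal B_p$, a detail vector with address $Q$ is supported in $Q^*$.*

We may therefore index coefficients by cells. Let $\mathbf f=(f(i/n))_{i=1}^n$. If $\mathbf b$ has a vector $\psi$ with address $Q$, put

$$Y_Q=\langle\mathbf X,\psi\rangle,\qquad d_Q=\langle\mathbf f,\psi\rangle,\qquad z_Q=\langle\varepsilon,\psi\rangle.$$

Otherwise set all three to zero. The notation suppresses their dependence on $\mathbf b$.

The next result shows that a set of addresses cannot collect much noise, whatever the basis. It needs no balance assumption.

**Proposition 2.2** *Let $A=36$. For a set $D$ of cells, put $W_D=\max_{\mathbf b\in\mathcal B}(\sum_{Q\in D}z_Q^2)^{1/2}$. Then*

$$\mathbb EW_D^2\le A^2\sigma^2|D|,\qquad \mathbb P\{W_D>\sigma(A|D|^{1/2}+x)\}\le\exp(-x^2/2)\quad(x\ge0).$$

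## 3 Function estimation via address pruning

### 3.1 The estimation algorithm

Put $\kappa_0=2A^2+12$ and fix $\kappa\ge4\kappa_0$. These constants are very conservative. Our concern is with rates, and we make no claim about finite-sample tuning.

1. Choose a basis $\mathbf b\in\mathcal B$ by any method. The choice may use the data.

2. Compute the coefficients $Y_Q$.

3. Find a subtree $\hat D$ which maximises $\sum_{Q\in D}(Y_Q^2-\kappa\sigma^2)$ over all subtrees $D$.

4. Keep the coefficient of the constant vector and those with addresses in $\hat D$. Set the others to zero and invert the transform. Call the result $\hat f^{\mathbf b}$.

For Step 3, compute

$$G(Q)=\max\{0,\;Y_Q^2-\kappa\sigma^2+G(Q')+G(Q'')\}$$

from the bottom up, where $Q',Q''$ are the children of $Q$ and absent children contribute zero. Then retain a cell if $G$ is positive there and at all its ancestors. Step 2 can be done with cumulative sums, and Step 4 by passing means down the UH tree. Steps 2–4 therefore take $O(n)$ operations. They use neither $p$ nor the smoothness of $f$.

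### 3.2 Mean-square risk theory

Write $\|g\|_n^2=n^{-1}\sum_ig(i/n)^2$. The letters $C$ and $c$ denote positive constants which depend only on their subscripts. We begin with an oracle inequality valid for every UH basis.

**Proposition 3.1** *There is a random variable $R\ge0$, depending only on the noise, with $\mathbb ER\le17\sigma^2$, such that for all $f$ and all $\mathbf b\in\mathcal B$,*

$$n\|\hat f^{\mathbf b}-f\|_n^2\le\min_{D\text{ subtree}}\Big\{2\sum_{Q\notin D}d_Q^2+3\kappa\sigma^2|D|\Big\}+R.$$

For $\alpha\in(0,1]$ and $V>0$, let $\mathcal V_\alpha(V)$ consist of the functions satisfying

$$\sum_k|f(x_k)-f(x_{k-1})|^{1/\alpha}\le V^{1/\alpha}$$

for every finite increasing sequence $(x_k)$ in $[0,1]$. For $\alpha=1$ this is a total variation ball. In general it contains the Hölder ball $\mathcal H_\alpha(V)$, defined by $|f(x)-f(y)|\le V|x-y|^\alpha$. Every piecewise $\alpha$-Hölder function with finitely many pieces lies in $\mathcal V_\alpha(V)$ for some $V$.

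For $m\ge1$, let $\mathcal S_m$ consist of the step functions with at most $m+1$ pieces, of arbitrary heights. Finally, put

$$r(t)=V^{2/(2\alpha+1)}\,(t^2/N)^{2\alpha/(2\alpha+1)}.$$

**Theorem 3.1** *In model (1), the following hold for every $n\ge2$ and $p\in[1/2,1)$.*

1. *If $f\in\mathcal V_\alpha(V)$, then*
$$\mathbb E\max_{\mathbf b\in\mathcal B_p}\|\hat f^{\mathbf b}-f\|_n^2\le C_{\alpha,\kappa}\,r(\sigma)+\frac{17\sigma^2}{n}.$$

2. *If $f\in\mathcal S_m$, then*
$$\mathbb E\max_{\mathbf b\in\mathcal B_p}\|\hat f^{\mathbf b}-f\|_n^2\le C_\kappa\,\frac{\sigma^2m}{N}\log\Big(2+\frac Nm\Big).$$

The maximum is inside the expectation, so the theorem covers every selection rule with values in $\mathcal B_p$. This includes the top-down rule of Fryzlewicz (2007, Section 4). Bases outside $\mathcal B_p$ are still covered by Proposition 3.1.

For fixed $p$, the first rate is $n^{-2\alpha/(2\alpha+1)}$, which is minimax already over $\mathcal H_\alpha(V)$ (Tsybakov, 2009). The second is minimax over $\mathcal S_m$ for $2\le m<n$ (Gao et al., 2020). Relative to (2), both logarithms disappear from the first rate. In the second, $\log^2n$ becomes $\log(2+n/m)$.

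The rates (2) refer to integrated loss. Extend any estimate $\hat f$ as a constant on each interval $((i-1)/n,i/n]$, and let $o_i$ be the oscillation of $f$ there. Then

$$\int_0^1(\hat f-f)^2\le2\|\hat f-f\|_n^2+\frac2n\sum_io_i^2.$$

The last term is at most $2V^2n^{-\min(1,2\alpha)}$ on $\mathcal V_\alpha(V)$, and at most $8m\|f\|_\infty^2/n$ on $\mathcal S_m$. For a given $f$, all our upper rates therefore hold for integrated loss too.

We next show that $N$ cannot be replaced by anything of larger order. A *shrinkage estimator in $\mathbf b$* is any estimator whose coefficient on each detail vector lies between zero and the empirical coefficient. The amount of shrinkage may depend on all the data, and even on $f$.

**Theorem 3.2** *Suppose that $N\ge4$, and that either $p\ge3/4$ or $n$ is a power of two.*

1. *If $\sigma N^{-1/2}\le V\le\sigma N^\alpha$, there are a fixed $\mathbf b\in\mathcal B_p$ and an $f\in\mathcal H_\alpha(V)$ such that every shrinkage estimator $\hat f$ in $\mathbf b$ satisfies*
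$$\mathbb E\|\hat f-f\|_n^2\ge c\,r(\sigma).$$

2. *If $1\le m\le N/4$, there are a fixed $\mathbf b\in\mathcal B_p$ and an $f\in\mathcal S_m$ such that every shrinkage estimator $\hat f$ in $\mathbf b$ satisfies*
$$\mathbb E\|\hat f-f\|_n^2\ge c\,\frac{\sigma^2m}{N}\log\Big(2+\frac Nm\Big).$$

In these ranges, Theorem 3.1 is thus sharp jointly in $n$, $p$, $\sigma$, and $V$ or $m$.

## 4 Basis selection and the universal threshold

We now return to term-by-term thresholding. Let $\lambda\ge\sigma(2\log n)^{1/2}$ and $\gamma\ge1$. Let $h(y)$ lie between $0$ and $y$, with

$$h(y)=0\ \text{ for }|y|\le\lambda,\qquad h(y)=y\ \text{ for }|y|>\gamma\lambda.$$

Both rules of Fryzlewicz (2007) have this form: hard thresholding with $\gamma=1$, and the $L$-Lipschitz rule with $\gamma=L/(L-1)$. Let $\tilde f^{\mathbf b}$ be obtained by applying $h$ to every detail coefficient.

**Theorem 4.1** *In model (1), the following hold for every $n\ge2$ and $p\in[1/2,1)$.*

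1. *If $f\in\mathcal V_\alpha(V)$, then*
$$\mathbb E\max_{\mathbf b\in\mathcal B_p}\|\tilde f^{\mathbf b}-f\|_n^2\le C_{\alpha,\gamma}\{r(\lambda)+\sigma^2n^{-3/4}\}.$$

2. *If $f\in\mathcal S_m$, then*
$$\max_{\mathbf b\in\mathcal B_p}\mathbb E\|\tilde f^{\mathbf b}-f\|_n^2\le C_\gamma\,\frac{m\lambda^2}{N}\{\log(1/q)+\log\log(4n)\}.$$
*If $\lambda\ge\sigma\{(2\log n)^{1/2}+A\}$, this also holds with the maximum inside the expectation.*

For fixed $p$ and the original estimator, the rates (2) therefore improve to

$$(n^{-1}\log n)^{2\alpha/(2\alpha+1)}\qquad\text{and}\qquad mn^{-1}\log n\,\log\log n.$$

The first now covers hard thresholding and data-dependent bases. The next result shows that both orders are sharp for fixed $p$. It also shows that the last assertion of Theorem 4.1 is false at the universal threshold.

**Proposition 4.1**

1. *Under the conditions of Theorem 3.2(1), with $\lambda$ in place of $\sigma$, some $\mathbf b\in\mathcal B_p$ and $f\in\mathcal H_\alpha(V)$ satisfy $\mathbb E\|\tilde f^{\mathbf b}-f\|_n^2\ge c\,r(\lambda)$.*

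2. *Let $n$ be a sufficiently large power of two, let $m\le n^{1/2}$, and let $\mathbf b$ be the classical Haar basis. Some $f\in\mathcal S_m$ satisfies $\mathbb E\|\tilde f^{\mathbf b}-f\|_n^2\ge c\,m\lambda^2n^{-1}\log\log n$.*

3. *Let $f=0$ and $p\ge2/3$, and use hard thresholding at $\lambda=\sigma(2\log n)^{1/2}$. For all sufficiently large $n$, there is a data-dependent $\hat{\mathbf b}\in\mathcal B_p$ with*
$$\mathbb E\|\tilde f^{\hat{\mathbf b}}-f\|_n^2\ge c\,\sigma^2n^{-1}(\log n)^{5/2}.$$

By part 3, the second rate in (2) does not extend to arbitrary selection rules. The rule we construct seeks out noise deliberately, and is not one of those proposed by Fryzlewicz (2007). Its analysis uses an elementary lower bound for a maximum over triples $(s,b,e)$. Precise tail approximations for such maxima are given by Fang et al. (2020).

## Proofs

**Proof of Proposition 2.1.** Suppose that distinct vectors $\psi=\psi_{s,b,e}$ and $\psi_{s',b',e'}$ of one basis have the same address $Q$. Label them so that $(s',e']$ is not a proper subset of $(s,e]$. Then the two nodes are disjoint, or $(s,e]$ lies within a child of $(s',e']$. In either case $b'\le s$ or $b'\ge e$. Hence $|b-b'|\ge u(\psi)\ge|Q|$, which is impossible for two elements of $Q$.

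Under Assumption 2.1, the support of $\psi$ contains $b\in Q$ and has length at most $u(\psi)/q<2|Q|/q$. It therefore lies in $Q^*$. □

**Proof of Proposition 2.2.** Let $Q=(a,a+w]$ and put $Z_Q=W_{\{Q\}}$. For $k\ge0$, let $T_k$ be the largest absolute sum of the $\varepsilon_i$ over a subinterval of

$$(a-2\cdot2^kw,\;a+3\cdot2^kw]\cap(0,n].$$

This window has at most $5\cdot2^kw$ points, and $T_k$ is at most twice the largest absolute partial sum in it. Doob's $L_2$ inequality gives $\mathbb ET_k^2\le80\sigma^22^kw$.

Suppose that $\psi_{s,b,e}$ has address $Q$. Each of $(s,b]$ and $(b,e]$ has length in $[2^kw,2^{k+1}w)$ for some $k\ge0$, and then lies in the $k$th window. By (3),

$$Z_Q^2\le8w\sum_{k\ge0}\frac{T_k^2}{(2^kw)^2},\qquad\text{so}\qquad\mathbb EZ_Q^2\le1280\sigma^2\le A^2\sigma^2.$$

Since $W_D^2\le\sum_{Q\in D}Z_Q^2$, the first claim follows.

As a function of $\varepsilon$, $W_D$ is a maximum of norms of orthogonal projections, and is therefore 1-Lipschitz. For any 1-Lipschitz $F$, Gaussian concentration gives $\mathbb P\{F(\varepsilon)>\mathbb EF(\varepsilon)+\sigma x\}\le\exp(-x^2/2)$ (Boucheron et al., 2013, Theorem 5.6). This proves the second claim. □

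**Proof of Proposition 3.1.** By scaling, take $\sigma=1$. Put

$$\Xi=\max_{D\text{ subtree}}(W_D^2-\kappa_0|D|)\ge0.$$

The number of subtrees with $k$ cells is at most the $k$th Catalan number, and hence at most $4^k$. Proposition 2.2 with $x^2=6k+2t$ gives, for $t\ge0$,

$$\mathbb P(\Xi>4t)\le\sum_{k\ge1}4^k\exp(-3k-t)\le\exp(-t).$$

Thus $\mathbb E\,\Xi\le4$.

Fix the data, a basis and a subtree $D$. Write $B=\sum_{Q\notin D}d_Q^2$ and $U=\sum_{Q\in\hat D}z_Q^2$. Both $\hat D\cup D$ and $\hat D\cap D$ are subtrees. Comparing $\hat D$ with each of them gives

$$\sum_{Q\in D\setminus\hat D}Y_Q^2\le\kappa|D|,\qquad \kappa|\hat D\setminus D|\le\sum_{Q\in\hat D\setminus D}Y_Q^2\le2B+2U.\tag{4}$$

By the second inequality and $\kappa\ge4\kappa_0$,

$$U\le\kappa_0|\hat D|+\Xi\le\kappa_0|D|+\tfrac12(B+U)+\Xi,$$

so $U\le B+2\kappa_0|D|+2\Xi$. By the first inequality in (4) and $d_Q^2\le2Y_Q^2+2z_Q^2$,

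$$\sum_{Q\notin\hat D}d_Q^2\le B+2\kappa|D|+2\kappa_0|D|+2\Xi.$$

Let $z_0=n^{-1/2}\sum_i\varepsilon_i$. Parseval's identity now yields

$$n\|\hat f^{\mathbf b}-f\|_n^2=z_0^2+U+\sum_{Q\notin\hat D}d_Q^2\le2B+3\kappa|D|+z_0^2+4\Xi.$$

Take $R=z_0^2+4\Xi$. □

The following lemma supplies one subtree which serves every basis in $\mathcal B_p$. Let $\operatorname{osc}(Q^*)$ be the oscillation of $\mathbf f$ on $Q^*$, and define

$$\omega_Q=(2|Q|)^{1/2}\operatorname{osc}(Q^*),\qquad D_t=\{Q:\omega_Q>t\},\qquad\Omega(t)=\sum_Q\min(\omega_Q^2,t^2).$$

By (3) and Proposition 2.1, $|d_Q|\le\omega_Q$ for every $\mathbf b\in\mathcal B_p$. Passing from a cell to its parent cannot decrease $\omega_Q$, so $D_t$ is a subtree.

**Lemma 1** *If $f\in\mathcal V_\alpha(V)$, then $\Omega(t)\le C_\alpha nr(t)$ for all $t>0$. If $f\in\mathcal S_m$, then $|D_0|\le C(m/q)\log(2+N/m)$.*

**Proof.** The number of cells of length $2^j$ lies between $n2^{-j}$ and $2n2^{-j}$. Group them by their position modulo $\lceil1+4/q\rceil\le5/q$. Within a group, the enlargements are disjoint.

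Let $f\in\mathcal V_\alpha(V)$. The sum of $\operatorname{osc}(Q^*)^{1/\alpha}$ over one group is at most $V^{1/\alpha}$. Its average over all cells of length $2^j$ is therefore at most $5\cdot2^jV^{1/\alpha}/N$.

Put $\rho=\min(2,1/\alpha)$ and define $w_0$ by

$$V^2w_0^{2\alpha+1}N^{-2\alpha}=t^2,\qquad\text{so that}\qquad t^2/w_0=r(t).\tag{5}$$

By Jensen's inequality, the average of $\omega_Q^\rho$ over these cells is at most $\{8t(2^j/w_0)^{\alpha+1/2}\}^\rho$. Since $\min(\omega^2,t^2)\le t^{2-\rho}\omega^\rho$,

$$\Omega(t)\le\sum_{j\in\mathbb Z}2n2^{-j}t^2\min\{1,\;64(2^j/w_0)^{\rho(\alpha+1/2)}\}.$$

We have $\rho(\alpha+1/2)>1$, so the terms decay geometrically on both sides of $2^j=w_0$. The sum is at most $C_\alpha nt^2/w_0$.

Now let $f\in\mathcal S_m$. If $\omega_Q>0$, then $Q^*$ contains one of the at most $m$ indices $\tau$ with $\mathbf f_\tau\ne\mathbf f_{\tau+1}$. Hence

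$$|D_0|\le\sum_{j\ge0}\min(2n2^{-j},\,5m/q).$$

Splitting the sum at $2^j=N/m$ gives the result. □

**Proof of Theorem 3.1.** For part 1, apply Proposition 3.1 with $D=D_\sigma$ to get

$$n\max_{\mathbf b\in\mathcal B_p}\|\hat f^{\mathbf b}-f\|_n^2\le3\kappa\,\Omega(\sigma)+R.$$

For part 2, the choice $D=D_0$ gives the bound $3\kappa\sigma^2|D_0|+R$. In both cases, take expectations and use Lemma 1. □

**Proof of Theorem 3.2.** Consider a coefficient $d\ne0$ in a fixed basis, with noise $z$. On the event $z\operatorname{sign}(d)\le-\sigma$, every number between $0$ and $d+z$ is at distance at least $\min(|d|,\sigma)$ from $d$. This event has probability greater than $1/7$. Every shrinkage estimator therefore satisfies

$$\mathbb E\|\hat f-f\|_n^2\ge\frac1{7n}\sum_Q\min(d_Q^2,\sigma^2).\tag{6}$$

If $n$ is a power of two, let $n'=n$. Otherwise let $n'$ be the power of two in $(n/4,n/2]$, make the first split at $n'$, and split $(n',n]$ as evenly as possible at every stage. This is allowed because $p\ge3/4$ in that case.

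Let $K\ge2$ be the power of two with $1/(2q)<K\le1/q$. Removing $w$ points from the left of a node of length $kw$ satisfies Assumption 2.1 whenever $2\le k\le K$. All nodes within $(0,n']$ whose splits are not specified below have lengths which are powers of two, and are halved.

*Part 1.* Define $w_0$ by (5) with $t=\sigma$. The condition on $V$ says that $1\le w_0\le N$. Let $w$ be the largest power of two not exceeding $\min(w_0,N/4)$. Then $w\ge1$, $w_0/8<w\le w_0$, and $H=Kw$ divides $n'$.

Halve $(0,n']$ into blocks of length $H$. In each block, remove pieces of length $w$ from the left, one at a time.

Put $a=V(H/n)^\alpha$. Let $f$ take the values $0$ and $a$ alternately at the multiples of $H/n$, and be linear between them. Then

$$|f(x)-f(y)|\le a\min(1,n|x-y|/H)\le V|x-y|^\alpha.$$

The split of a node of length $kw$ has squared coefficient

$$d^2=w\,\frac{k-1}{k}\Big(\frac{ak}{2K}\Big)^2.$$

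For $K/2<k\le K$, this lies between $wa^2/32$ and $wa^2/4$. By the choices of $K$ and $w$, it follows that

$$ct^2\le d^2\le t^2.\tag{7}$$

There are $n'/(2w)\ge n/(8w_0)$ such coefficients. Now (6) gives the lower bound $c\sigma^2/w_0=c\,r(\sigma)$.

*Part 2.* Let $M$ be the power of two in $(m/2,m]$. Halve $(0,n']$ into $M$ blocks of length $H=n'/M$, so that $H/K\ge N/(4m)\ge1$. Let $f$ jump between the last two points of each block, and nowhere else.

In each block, start with $\ell=H$. From the current node of length $\ell$, remove $K/2$ pieces of length $\ell/K$ from the left, one at a time. This leaves a node of length $\ell/2$. Repeat for as long as $\ell\ge K$.

Each of these splits has a non-zero coefficient. If the jumps are large enough, all these coefficients exceed $\sigma$ in absolute value. Their number is

$$\frac{MK}{2}\{1+\log_2(H/K)\}\ge c\,\frac mq\log\Big(2+\frac Nm\Big),$$

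and (6) completes the proof. □

For Theorem 4.1 we need to control the total energy of the small coefficients of a step function.

**Lemma 2** *For $f\in\mathcal S_m$, $\mathbf b\in\mathcal B_p$ and $t>0$,*

$$\sum_Qd_Q^2\,\mathbb I(|d_Q|\le t)\le C\,\frac{mt^2}{q}\{\log(1/q)+\log\log(4n)\}.$$

**Proof.** The *jump set* of a node $I$ consists of the $\tau$ with $\{\tau,\tau+1\}\subset I$ and $\mathbf f_\tau\ne\mathbf f_{\tau+1}$. Nodes with an empty jump set contribute nothing. The non-empty jump sets are nested or disjoint, so at most $2m-1$ of them are distinct.

The nodes with a given non-empty jump set form a path $I_0\supset\dots\supset I_k$, each a child of the one before. We bound the contribution of one path. Its last node contributes at most $t^2$.

Let $\beta_-$ and $\beta_+$ be the values of $\mathbf f$ at the left and right ends of $I_0$. Each step $i<k$ removes either a left piece on which $\mathbf f=\beta_-$, or a right piece on which $\mathbf f=\beta_+$. By reflection it suffices to treat the left steps. Changing the sign of $f$ if necessary, assume that $\delta=\beta_+-\beta_-\ge0$.

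Write $d_i$ for the coefficient at $I_i$, $n_i=|I_i|$ and $F_i=\sum_{x\in I_i}(\mathbf f_x-\beta_-)$. At a left step,

$$F_{i+1}=F_i,\qquad d_i^2=F_i^2\Big(\frac1{n_{i+1}}-\frac1{n_i}\Big).\tag{8}$$

At a right step,

$$F_i-F_{i+1}=\delta(n_i-n_{i+1})\ge\delta qn_i.\tag{9}$$

Let $\mathcal G$ be the set of left steps with $|d_i|\le t$, and put $T=tq^{-1/2}$. By (8) and Assumption 2.1,

$$F_i^2\le T^2n_{i+1}\qquad(i\in\mathcal G).\tag{10}$$

A subset of $\mathcal G$ on which $F_i$ is constant contributes at most $T^2$. To see this, telescope (8) and apply (10) at the last element of the subset. This settles the case $\delta=0$.

For $\delta>0$, put $\nu=T^2/\delta^2$ and $\nu'=4\nu/q^2$, and divide $\mathcal G$ into three parts.

*Case (a): $n_i\le\nu$.* Let $l$ be the last element of this part. By (8) and (9), $|F_i-F_l|=|F_{i+1}-F_{l+1}|\le\delta n_{i+1}$. Hence

$$d_i^2\le2F_l^2\Big(\frac1{n_{i+1}}-\frac1{n_i}\Big)+2\delta^2(n_i-n_{i+1}).$$

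The sum over this part is at most $2T^2+2\delta^2\nu=4T^2$.

*Case (b): $\nu<n_i\le2\nu'$.* By (8) and (10),

$$d_i^2\le T^2(1-n_{i+1}/n_i)\le T^2\min\{1,\log(n_i/n_{i+1})\}.$$

Bound the last term of this part by $T^2$ and telescope the others. The sum is at most $T^2\{1+\log(8/q^2)\}$.

*Case (c): $n_i>2\nu'$.* Group these indices by the value of the non-increasing sequence $F_i$. Each group contributes at most $T^2$. If $i<i'$ lie in different groups, a right step occurs between them. By (9) and (10),

$$\delta qn_{i'}\le F_i-F_{i'}\le2Tn_i^{1/2},\qquad\text{that is,}\qquad n_{i'}/\nu'\le(n_i/\nu')^{1/2}.$$

Thus $\log_2(n_i/\nu')$ exceeds one and at least halves from each group to the next. If there are two or more groups, the same inequality gives $\nu'\ge1/n$, so $\log_2(n_i/\nu')\le2\log_2n$. There are consequently at most $1+\log_2(2\log_2n)$ groups.

Adding the three cases and summing over the paths proves the lemma. □

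**Proof of Theorem 4.1.** For one coefficient, let $\Delta=\{h(d+z)-d\}^2$. Since $h(d+z)$ lies between $0$ and $d+z$, we have $\Delta\le\max(d^2,z^2)$. If $|d|>2\gamma\lambda$, then either $h(d+z)=d+z$ or $|z|>|d|/2$. If $|d|+|z|\le\lambda$, then $\Delta=d^2$. These observations give

$$\Delta\le d^2\,\mathbb I(|d|\le2\gamma\lambda)+4z^2,\tag{11}$$

$$\Delta\le d^2+z^2\,\mathbb I(|z|>\lambda-|d|).\tag{12}$$

Integrating the tail bound of Proposition 2.2 for $Z_Q=W_{\{Q\}}$ gives

$$\mathbb E\,Z_Q^2\,\mathbb I\{Z_Q>\sigma(A+x)\}\le C\sigma^2(1+x^2)\exp(-x^2/2)\qquad(x\ge0).\tag{13}$$

*Part 1.* Let $D=D_{\lambda/10}$. Use (11) on $D$ and (12) elsewhere. For every $\mathbf b\in\mathcal B_p$,

$$n\|\tilde f^{\mathbf b}-f\|_n^2\le z_0^2+\sum_{Q\in D}(4\gamma^2\lambda^2+4Z_Q^2)+\sum_{Q\notin D}\omega_Q^2+\sum_QZ_Q^2\,\mathbb I(Z_Q>0.9\lambda).$$

The right side does not depend on $\mathbf b$. Since $\sigma\le\lambda$, the first two sums have total expectation at most $C_\gamma\Omega(\lambda/10)$.

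Each term of the last sum has expectation at most $C\sigma^2n^{-3/4}$. For large $n$, this follows from (13) with $x=0.88(2\log n)^{1/2}$. For bounded $n$, it follows from $\mathbb EZ_Q^2\le A^2\sigma^2$. There are fewer than $4n$ terms, and Lemma 1 finishes the argument.

*Part 2.* Use (11) on $D_0$, and (12) elsewhere, where $d_Q=0$. Then

$$n\|\tilde f^{\mathbf b}-f\|_n^2\le z_0^2+4\sum_{Q\in D_0}Z_Q^2+\sum_Qd_Q^2\,\mathbb I(|d_Q|\le2\gamma\lambda)+\sum_Qz_Q^2\,\mathbb I(|z_Q|>\lambda).$$

By Lemma 1, the first sum has expectation at most $Cm\lambda^2/q$. Lemma 2 bounds the second sum for all $\mathbf b\in\mathcal B_p$.

For a fixed basis, each $z_Q$ is zero or $N(0,\sigma^2)$, so the last sum has expectation at most $C\sigma^2(\log n)^{1/2}$. This proves the first assertion. For the larger threshold, replace $|z_Q|$ by $Z_Q$ and apply (13) with $x=(2\log n)^{1/2}$. The expected maximum of the last sum over all bases is then at most $C\sigma^2\log n$, which proves the second. □

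**Proof of Proposition 4.1.** In a fixed basis, a coefficient with $|d|\le\lambda$ is set to zero with probability at least $\mathbb P(-\lambda\le z\le0)>1/3$. It therefore contributes at least $d^2/(3n)$ to the risk.

*Part 1.* Use the construction in the proof of Theorem 3.2(1) with $t=\lambda$, and apply (7).

*Part 2.* Divide $(0,n]$ into $M$ dyadic blocks of length $H\ge n^{1/2}$, where $m/2<M\le m$. Let $K$ be the largest integer with $2^{2^K}\le H$. In each block, place one jump of size $\lambda/2$, after the first $\sum_{i<K}2^{2^i}$ points.

For $0\le k<K$, put $w=2^{2^k}$. The dyadic interval of length $w^2$ containing the jump has $l=\sum_{i\le k}2^{2^i}$ points to the left of it. Here $w\le l<2w$ and $l\le w^2/2$. Its Haar coefficient therefore has absolute value $\lambda l/(2w)\in[\lambda/2,\lambda)$. The risk is at least $MK\lambda^2/(12n)$, and $K\ge c\log\log n$.

*Part 3.* Take $\sigma=1$, and let $\bar\Phi$ be the standard normal tail function. Put $\ell=\lfloor\eta\lambda^2\rfloor$, where the constant $\eta>0$ is small enough that

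$$\sum_{x\in\mathbb Z^3\setminus\{0\}}\exp\{-\|x\|_1/(120\eta)\}\le1.$$

In a window $(a,a+9\ell]$, consider the $\ell^3$ vectors $\psi_{s,b,e}$ with

$$s-a\in[0,\ell),\qquad b-a\in[4\ell,5\ell),\qquad e-a\in[8\ell,9\ell).$$

Each satisfies the balance condition with $p=2/3$. Its non-zero entries have absolute value at least $(15\ell)^{-1/2}$.

Take two of these vectors whose triples are at $l_1$ distance $k$. They differ by at least $(15\ell)^{-1/2}$ in each of $k$ coordinates, so their inner product $\rho$ satisfies $1-\rho\ge k/(30\ell)$. The function $\bar\Phi(x)\exp(x^2/2)$ is decreasing. Hence their noise coefficients satisfy

$$\mathbb P(z>\lambda,\,z'>\lambda)\le\bar\Phi\big(\lambda\{2/(1+\rho)\}^{1/2}\big)\le\bar\Phi(\lambda)\exp\{-\lambda^2(1-\rho)/4\}\le\bar\Phi(\lambda)\exp\{-k/(120\eta)\}.$$

By Bonferroni's inequality, one of the $\ell^3$ coefficients exceeds $\lambda$ with probability at least

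$$\tfrac12\ell^3\bar\Phi(\lambda)\ge c\ell^3/(n\lambda).$$

Let $M$ be the power of two in $(\lambda^3/2,\lambda^3]$. By repeated splits, each as even as possible, divide $(0,n]$ into $M$ nodes. For large $n$, the middle third of each node contains at least $cn/(M\ell)$ disjoint windows. The windows are independent. With probability at least

$$1-\exp\{-c\ell^2/(M\lambda)\}\ge c',$$

one of them therefore contains a vector $\psi_{s,b,e}$ of the above form whose coefficient exceeds $\lambda$.

Whenever this happens in a node $(s_0,e_0]$, we include one such vector in the basis as follows. First split the node at $s$. Since $e_0-s\ge3(e-s)$ for large $n$, there is a $k\ge0$ such that $2^k(e-s)$ lies between one third and two thirds of $e_0-s$. Split $(s,e_0]$ at $s+2^k(e-s)$, halve the left part $k$ times to reach $(s,e]$, and split this at $b$. Split all remaining nodes as evenly as possible.

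The resulting basis belongs to $\mathcal B_{2/3}\subset\mathcal B_p$. The expected number of its coefficients exceeding $\lambda$ is at least $c'M$. Hard thresholding retains each of them, at a loss of at least $\lambda^2/n$. The risk is therefore at least $c\lambda^5/n$. □
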